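# Nemirovski's inequality without the union bound

Claude

*Autonomous unpublished manuscript*

**Abstract:** In a normed space of finite dimension $d$, the best constant in Nemirovski's inequality with the weak variance has the order of the Dvoretzky dimension $k$. When the unit ball is a polytope, a union bound controls $k$ by the logarithm of the number of facets. We examine how much of this picture holds in general.

First, for large $d$ we construct a space whose constant for symmetric summands is $(2+o(1))\ln d$, as in $\ell^\infty(\mathbb R^d)$. Yet for every $N\ge d$, its ball cannot be approximated within a factor less than $c\sqrt{d/\ln N}$ by a polytope with $N$ facets, or by a projection of a spectrahedron of size $N$. Second, in every finite-dimensional space the inequality nevertheless extends to completely degenerate U-statistics of order $r$, with constant $(\kappa k)^r$ for a universal $\kappa$. Third, the injective tensor product of two spaces of dimension at most $d$ and Dvoretzky dimension $O(\ln d)$ can have Dvoretzky dimension larger than $d^{1/3}$, and the exponent $1/3$ is optimal.

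*Keywords and phrases:* Nemirovski's inequality, weak variance, Dvoretzky's theorem, approximation by polytopes, hypercontractivity, tensor products.

## 1. Introduction

Consider a real normed space $\mathbb B$ of finite dimension $d$, with dual unit ball $\mathcal D$. Let $S_n$ be the sum of independent, centered, square-integrable vectors $X_1,\dots,X_n$ of $\mathbb B$. Nemirovski's inequality, discussed in [5], compares $\mathbb E\|S_n\|^2$ with $V=\sum_i\mathbb E\|X_i\|^2$. Massart and Rossignol [14] studied instead the inequality

$$\mathbb E\|S_n\|^2\le C_{\mathbb B}\,v,\qquad v=\mathbb E\sup_{t\in\mathcal D}\sum_{i=1}^n\langle t,X_i\rangle^2, \tag{1.1}$$

where the weak variance $v$ may be much smaller than $V$. Write $C_{\mathbb B}$ for the best constant. They showed that $C_{\mathbb B}\le 1154\,d$ in general. In $\ell^\infty(\mathbb R^d)$ they obtained the order $\ln d$, with the constant $2(1+\ln 2d)$ for symmetric summands.

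Classical results identify the order of $C_{\mathbb B}$. It is the *Dvoretzky dimension* $k(\mathbb B)$, the largest dimension of a subspace at Banach–Mazur distance at most $2$ from a Euclidean space. This identification does not explain why the constant is sometimes small. The usual explanation is a union bound: if the unit ball has $N$ facets, then $k(\mathbb B)\le\kappa\ln N$, as in the work of Figiel, Lindenstrauss and Milman [8]. (Throughout, $\kappa$ and $c$ are positive universal constants that may change from line to line.)

Spaces with $k(\mathbb B)$ of order $\ln d$ are those for which Dvoretzky's theorem is sharp. They may be far from $\ell^\infty(\mathbb R^d)$, but the standard examples [7, 9] still have few facets. One may thus ask whether $k(\mathbb B)$ is always the logarithm of a number of facets in disguise. We answer this question in three parts.

*For approximation it is not.* For large $d$, we construct a space in which (1.1) holds for symmetric summands with the constant $(2+o(1))\ln d$. No space does asymptotically better. Still, if $K$ is its unit ball, $N\ge d$, and $L$ is a polytope with $N$ facets, then

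$$K\subset L\subset RK\quad\Longrightarrow\quad R\ge c\sqrt{d/\ln N}. \tag{1.2}$$

The same holds for projections of polytopes and of spectrahedra of size $N$. By a theorem of Barvinok [2], for $d^2\le N\le e^d$ *every* symmetric body has an approximation that matches (1.2) up to a factor $\kappa\sqrt{\ln(ed/\ln N)}$. So having the smallest possible Euclidean sections gives almost no advantage.

The closest earlier result is due to Litvak, Rudelson and Tomczak-Jaegermann [13]. They found bodies that are far from projections of polytopes, with no restriction on their Euclidean sections. We also show that there are doubly exponentially many well-separated extremal spaces. For the class of all spaces, this is a theorem of Pisier [16].

*For polynomials it behaves as if it were.* In every finite-dimensional space, a completely degenerate U-statistic $U=\sum_{|I|=r}h_I$ satisfies

$$\mathbb E\|U\|^2\le(\kappa\,k(\mathbb B))^r\;\mathbb E\sup_{t\in\mathcal D}\sum_{|I|=r}\langle t,h_I\rangle^2. \tag{1.3}$$

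For polytopes, with $\ln N$ in place of $k(\mathbb B)$, this follows from symmetrization, scalar hypercontractivity and a union bound. By (1.2), that route is unavailable in general. We deduce a hypercontractive inequality from weak to strong moments, whose noise parameter has the optimal order in each space.

*For tensor products a different law holds.* Numbers of facets multiply under injective tensor products, which suggests that Dvoretzky dimensions add. For spaces of dimension at most $d$ and Dvoretzky dimensions $k_1,k_2$, we prove instead that

$$k(\mathbb B_1\otimes_\varepsilon\mathbb B_2)\le\kappa\big(k_1+k_2+(k_1k_2\,d\ln 2d)^{1/3}\big). \tag{1.4}$$

When $k_1$ and $k_2$ have any common order between $\ln d$ and $d$, this is optimal up to the factor $(\ln 2d)^{1/3}$.

Section 2 gathers the known results that we use. Section 3 identifies $C_{\mathbb B}$ and answers a question of [14] about $\ell^p$. Sections 4, 5 and 6 are devoted to (1.2), (1.3) and (1.4) respectively. Section 7 lists open questions, and a counting lemma is proved in the appendix.

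## 2. Some Gaussian tools

We write $|\cdot|$ for Euclidean norms, $(\varepsilon_i)$ for independent signs and $(g_i)$ for independent standard normal variables. All Gaussian vectors are centered. For a random vector $Y$ of $\mathbb B$, set
$$\sigma^2(Y)=\sup_{t\in\mathcal D}\mathbb E\langle t,Y\rangle^2 .$$

The following facts can be found in [11]. Gaussian concentration gives $\mathbb E\|G\|^2\le(\mathbb E\|G\|)^2+\sigma^2(G)$. For Gaussian vectors $G_1,\dots,G_N$ with $\sigma(G_i)\le1$, independent or not, it also gives

$$\mathbb E\max_{i\le N}\|G_i\|\le\max_{i\le N}\mathbb E\|G_i\|+\sqrt{2\ln N}. \tag{2.1}$$

For any seminorm and any $p\ge1$,

$$\mathbb E\Big\|\sum\varepsilon_ix_i\Big\|^p\le(\pi/2)^{p/2}\,\mathbb E\Big\|\sum g_ix_i\Big\|^p. \tag{2.2}$$

Sudakov's inequality states that a $\delta$-separated subset $\mathcal N$ of a Euclidean space satisfies $\delta\sqrt{\ln\#\mathcal N}\le\kappa\,\mathbb E\max_{x\in\mathcal N}\langle g,x\rangle$.

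We shall also use the elementary bound

$$\mathbb E\,e^{\xi^2/4}\le\sqrt2\qquad\text{for }\xi=\sum a_i\varepsilon_i,\quad \sum a_i^2\le1. \tag{2.3}$$

Indeed, $\mathbb Ee^{\xi^2/4}=\mathbb Ee^{\xi g_1/\sqrt2}\le\mathbb Ee^{g_1^2/4}$. Three deeper results are needed.

**Theorem 2.1** (Dvoretzky–Milman; see [15], Chapter 4)**.** *Every Gaussian vector $G$ of $\mathbb B$ satisfies $\mathbb E\|G\|^2\le\kappa\,k(\mathbb B)\,\sigma^2(G)$.*

**Theorem 2.2** (Talagrand's comparison theorem; see [22], Sections 8.5 and 8.6)**.** *Let $T$ be a compact subset of a Euclidean space, with $0\in T$. Let $(Z_x)_{x\in T}$ be a continuous process such that $Z_0=0$ and $\|Z_x-Z_y\|_{L^q}\le\sqrt q\,|x-y|$ for all $q\ge2$. Then, for $p\ge2$,*
$$\Big\|\sup_{x\in T}|Z_x|\Big\|_{L^p}\le\kappa\Big(\mathbb E\sup_{x\in T}\langle g,x\rangle+\sqrt p\,\sup_{x\in T}|x|\Big).$$

**Theorem 2.3** (Noncommutative Khintchine inequality; see [21], Theorem 4.1.1)**.** *If a $d_1\times d_2$ matrix $H$ with centered jointly Gaussian entries satisfies $\mathbb EHH^{\top}\preceq sI$ and $\mathbb EH^{\top}H\preceq sI$, then*
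$$\mathbb E\|H\|_{\rm op}\le\sqrt{2s\ln(d_1+d_2)}.$$

## 3. The constant is a dimension

Define $\Gamma(\mathbb B)$ as the supremum of $\mathbb E\|G\|^2$ over Gaussian vectors with $\sigma(G)\le1$. It is the square of the Gaussian summing norm of the identity, introduced by Linde and Pietsch [12]. The next statement only assembles known facts.

**Proposition 3.1.** *For every finite-dimensional space $\mathbb B$,*
$$k(\mathbb B)/4\le\Gamma(\mathbb B)\le C_{\mathbb B}\le2\pi\,\Gamma(\mathbb B)\le\kappa\,k(\mathbb B).$$
*The second inequality remains true if (1.1) is required only for symmetric summands.*

*Proof.* Let $u:\mathbb R^{k(\mathbb B)}\to\mathbb B$ satisfy $|x|\le\|ux\|\le2|x|$. The vector $G=ug$ gives the first inequality. For the second, take $X_i=G_i/\sqrt n$, with independent copies $G_i$ of a Gaussian vector $G$. Then $S_n$ has the law of $G$, and $v\to\sigma^2(G)$ by the law of large numbers. For the third, symmetrization and (2.2) give $\mathbb E\|S_n\|^2\le2\pi\,\mathbb E\|\sum g_iX_i\|^2$, and we condition on the $X_i$. The last one is Theorem 2.1. □

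For $\mathbb B=\ell^p(\mathbb R^d)$ with $2\le p\le\infty$, it follows that

$$C_{\mathbb B}\asymp(p\wedge\ln 2d)\,d^{2/p}.$$

Indeed, $\mathbb E\|G\|_p^2\le p\,d^{2/p}\sigma^2(G)$ and $\|x\|_p\le d^{1/p}\|x\|_\infty$, while the standard Gaussian vector attains this order. Hence (1.1) improves on the order of Nemirovski's bound $\kappa(p\wedge\ln 2d)V$ exactly when $V/v$ is large compared with $d^{2/p}$.

For $X_i=\varepsilon_ie_i$, $i\le d$, where $(e_i)$ is the canonical basis, we have $V/v=d$. The weak variance can therefore help for every $p>2$, and the threshold asked for in [14, Section 6] is $p=2$.

## 4. Facets are not the explanation

We call a *shadow of size $N$* any set
$$L=\Big\{x\in\mathbb R^d:\ \exists y,\ \ M_0+\sum_ix_iM_i+\sum_ly_lM'_l\succeq0\Big\},$$
where all the matrices are symmetric of size $N\times N$. With diagonal matrices, this class contains the convex bodies of $\mathbb R^d$ that are polytopes with at most $N$ facets, or projections of such polytopes.

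**Theorem 4.1.** *For every sufficiently large $d$, there is a norm on $\mathbb R^d$, with unit ball $K$, that has the following properties.*

*(i) For all independent symmetric square-integrable $X_1,\dots,X_n$,*
$$\mathbb E\|S_n\|^2\le\big(2\ln d+\kappa\sqrt{\ln d}\big)\,v. \tag{4.1}$$
*In particular, its Dvoretzky dimension is at most $\kappa\ln d$.*

*(ii) For every $N\ge d$ and every shadow $L$ of size $N$ with $K\subset L\subset RK$, one has $R\ge c\sqrt{d/\ln N}$.*

**Theorem 4.2.** *If $d$ is sufficiently large and $2\le R\le c\sqrt{d/\ln d}$, there are at least $\exp\exp(cd/R^2)$ spaces of dimension $d$ that satisfy (4.1) and whose mutual Banach–Mazur distances are at least $R$.*

The leading term of (4.1) cannot be improved in any space. Indeed, in John's position the standard Gaussian vector satisfies $\sigma(g)\le1$ and $\mathbb E\|g\|\ge\mathbb E\|g\|_\infty$, by [20].

Our norms are random, following Gluskin [9]. We add exponentially many functionals to those defining the cube. A given covariance can be tuned to some of them. However, it has only $d^2$ parameters, and we show that it can be tuned to at most $d^3$ of them.

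### 4.1. A random family of functionals

For the integers $d\le j<2^{d+1}$, let $z_j$ be independent and uniform on $\{-1,1\}^d$. Set
$$u_j=\frac{z_j}{\sqrt{d\ln j}},$$
so that $|u_j|\le1$ when $d\ge3$. Say that $j$ is *isolated* if $|\langle u_i,z_j\rangle|\le16$ for all $i\ne j$.

**Lemma 4.3.** *With probability tending to $1$ as $d\to\infty$, the following three statements hold.*

*(a) For every Gaussian vector $G$ of $\mathbb R^d$ with $\mathbb E|G|^2\le d$, there is a set $\mathcal E$ of at most $d^3$ indices such that*
$$\mathbb E\max_{j\notin\mathcal E}|\langle u_j,G\rangle|\le6.$$

*(b) For every such $G$, fewer than $d$ indices satisfy $\mathbb E\langle u_j,G\rangle^2>64$.*

*(c) For every integer $l$ with $\log_2d\le l\le d$, at least half of the indices of $[2^l,2^{l+1})$ are isolated.*

In (a) and (b), the $z_j$ are fixed, and the covariance of $G$ may depend on them.

*Proof.* (a) Fix a $d\times d$ matrix $T$ of Hilbert–Schmidt norm at most $\sqrt d$. Put $\xi_j=\langle z_j,Tg\rangle/|Tg|$, with $0/0=0$, and
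$$\mathcal E_T=\big\{j:\ \mathbb E_g\,e^{\xi_j^2/4}>j^3\big\}.$$
By (2.3), Fubini's theorem and Markov's inequality, $\mathbb P(j\in\mathcal E_T)\le\sqrt2\,j^{-3}$. These events are independent, and their probabilities sum to at most $1$. Hence $\mathbb Ee^{\#\mathcal E_T}\le e^2$, and
$$\mathbb P(\#\mathcal E_T>d^3)\le e^{2-d^3}.$$

Next let $Y=\sum_{j\notin\mathcal E_T}j^{-5}e^{\xi_j^2/4}$. Then $\mathbb E_gY\le\sum_j j^{-2}\le1$. For $j\notin\mathcal E_T$,
$$\xi_j^2\le20\ln j+4\ln Y\le(20+4Y)\ln j .$$
The Cauchy–Schwarz inequality now gives
$$\mathbb E_g\max_{j\notin\mathcal E_T}|\langle u_j,Tg\rangle|\le\mathbb E_g\Big[\frac{|Tg|}{\sqrt d}\sqrt{20+4Y}\Big]\le5 .$$

Take a $1$-net of the Hilbert–Schmidt ball of radius $\sqrt d$, with at most $(3\sqrt d)^{d^2}$ points. With probability tending to $1$, we have $\#\mathcal E_T\le d^3$ for all $T$ in the net. Any $G$ as in (a) has the law of $T'g$, with $T'$ at distance at most $1$ from some $T$ in the net. Since $|u_j|\le1$ and $\mathbb E|(T'-T)g|\le1$, the set $\mathcal E=\mathcal E_T$ works.

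(b) Fix a unit vector $x$ and put $\xi_j=\langle z_j,x\rangle$. By independence and (2.3), the product $\Pi_x=\prod_j(1+j^{-2}e^{\xi_j^2/4})$ has mean at most $e$. Take a $1/2$-net of the sphere with at most $5^d$ points. With probability tending to $1$, all its points satisfy
$$\sum_j\big(\xi_j^2/4-2\ln j\big)_+\le\ln\Pi_x\le2d .$$
For such a point and any set $I$ of $d$ indices,
$$\sum_{j\in I}\langle u_j,x\rangle^2=\frac1d\sum_{j\in I}\frac{\xi_j^2}{\ln j}\le\frac{8d+8d}{d}=16 .$$
Passing from the net to the sphere gives $\sum_{j\in I}\langle u_j,x\rangle^2\le64|x|^2$ for all $x$. Thus $\sum_{j\in I}\mathbb E\langle u_j,G\rangle^2\le64d$ for every such $I$, which proves (b).

(c) By Hoeffding's inequality, a given index fails to be isolated with probability at most $\sum_{i\ge d}2i^{-128}\le d^{-2}$. Apply Markov's inequality in each of the at most $d$ dyadic blocks. □

### 4.2. The constant of the cube

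Fix vectors satisfying the conclusions of Lemma 4.3, and put $t_j=u_j/16$. For any set $A$ of indices, define
$$\|x\|_A=\max\Big(\|x\|_\infty,\ \max_{j\in A}|\langle t_j,x\rangle|\Big),$$
and let $K_A$ be the unit ball.

**Proposition 4.4.** *Each norm $\|\cdot\|_A$ satisfies (4.1).*

*Proof.* Consider first $\Sigma=\sum\varepsilon_ix_i$, with $\sigma(\Sigma)\le1$ for this norm. The Gaussian vector $G=\sum g_ix_i$ has the same covariance. Its coordinates have variance at most $1$, so $\mathbb E|G|^2\le d$. With $\mathcal E$ given by (a), inequality (2.2) yields
$$\mathbb E\max_{j\notin\mathcal E}|\langle t_j,\Sigma\rangle|\le\sqrt{\pi/2}\cdot\frac6{16}\le\frac12 .$$

Let $M$ be the maximum of $|\langle t,\Sigma\rangle|$ over the coordinate functionals and the $t_j$ with $j\in A\cap\mathcal E$. All these functionals belong to the dual ball, so they have variance at most $1$. By (b), fewer than $d$ of the $t_j$ have variance larger than $1/4$. Hoeffding's inequality gives
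$$\mathbb P(M^2>s)\le4d\,e^{-s/2}+2d^3e^{-2s}.$$
Integrating over $s\ge2\ln d$, we get $\mathbb EM^2\le2\ln d+9$. Therefore $\mathbb E\|\Sigma\|_A\le\sqrt{2\ln d+9}+1/2$.

For symmetric $X_i$, insert independent signs and condition on the $X_i$. Jensen's inequality gives
$$\mathbb E\|S_n\|_A\le\big(\sqrt{2\ln d+9}+1/2\big)\sqrt v .$$
We conclude with the inequality $\mathbb E\|S_n\|^2\le(\mathbb E\|S_n\|)^2+2v$ of [14, Proposition 3.2]. □

### 4.3. Too many bodies to approximate

Let $\mathcal I_l$ be the set of isolated indices of $[2^l,2^{l+1})$, and let $R_l=\frac1{16}\sqrt{d/(l+1)}$. For $j\in\mathcal I_l$ we have $\|z_j\|_A=1$ if $j\notin A$, whereas $\|z_j\|_A\ge\langle t_j,z_j\rangle\ge R_l$ if $j\in A$. Consequently, for any set $L$,

$$K_A\subset L\subset RK_A\ \text{ with } R<R_l\quad\Longrightarrow\quad A\cap\mathcal I_l=\{j\in\mathcal I_l:\ z_j\notin L\}. \tag{4.2}$$

A good approximation of $K_A$ must therefore encode $A\cap\mathcal I_l$. We now count, in the manner of [3, 13, 16, 19]. The *trace* of $L$ is the set $L\cap\{-1,1\}^d$. The following lemma is proved in the appendix.

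**Lemma 4.5.** *There is a universal constant $\beta\ge1$ such that, for $N\ge d\ge2$, the shadows of size $N$ have at most $2^{N^\beta}$ traces. For a fixed $A$, the invertible linear images of $K_A$ have at most $e^{\kappa d^3}$ traces.*

*Proof of Theorem 4.1.* Put each index in $A$ independently with probability $1/2$. Given $N\ge d$, let $l=l(N)$ be the least integer with $2^{l-1}\ge2N^\beta$. Then $\log_2d\le l\le\kappa\ln N$.

If $l\le d$, then $\#\mathcal I_l\ge2N^\beta$. The probability that some shadow of size $N$ satisfies the equality in (4.2) is thus at most $2^{-N^\beta}$. These probabilities sum to less than $1$, so some $A$ avoids all of these events.

For this $A$, implication (4.2) forces $R\ge R_{l(N)}\ge c\sqrt{d/\ln N}$ whenever $l(N)\le d$. If $l(N)>d$, the required bound follows from $R\ge1$. Part (i) follows from Propositions 4.4 and 3.1. □

*Proof of Theorem 4.2.* Take $l=\lfloor d/(256R^2)\rfloor-1$, so that $R_l\ge R$. If $c$ is small enough, then $5\log_2d\le l\le d$ and $l\ge d/(512R^2)$.

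Consider the bodies $K_A$ with $A\subset\mathcal I_l$. If $K_{A'}$ is at distance less than $R$ from $K_A$, then (4.2) recovers $A'$ from the trace of a linear image of $K_A$. Each $A$ thus has at most $e^{\kappa d^3}$ such neighbours. A greedy selection produces at least $2^{2^{l-1}}e^{-\kappa d^3}\ge\exp\exp(cd/R^2)$ separated spaces. □

## 5. Polynomials do not see the difference

### 5.1. U-statistics and hypercontractivity

Let $\zeta_1,\dots,\zeta_n$ be independent random variables, and let $\mathbb E^{(i)}$ denote integration with respect to $\zeta_i$ alone. For each $I\subset\{1,\dots,n\}$ of size $r\ge1$, let $h_I$ be a $\mathbb B$-valued function of $(\zeta_i)_{i\in I}$. We assume *complete degeneracy*, meaning that $\mathbb E^{(i)}h_I=0$ for all $i\in I$. Set
$$U=\sum_{|I|=r}h_I,\qquad W=\sup_{t\in\mathcal D}\sum_{|I|=r}\langle t,h_I\rangle^2 .$$

**Theorem 5.1.** *Let $\mathbb B$ be finite-dimensional, let $p\ge2$, and suppose that the $h_I$ have finite $p$-th moments. Then*
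$$\big(\mathbb E\|U\|^p\big)^{1/p}\le\big(\kappa\,(k(\mathbb B)+p)\big)^{r/2}\,\big\|W^{1/2}\big\|_{L^p}.$$

One cannot simply iterate (1.1). After one step, the norm of $\mathbb B$ has been replaced by that of a space of operators from $\mathbb B^*$ into a Euclidean space, whose Dvoretzky dimension is unbounded. The next lemma avoids this loss. Chaining for processes of this form is familiar from [10] and [1]. What we use here is that the resulting Gaussian term is again the norm of a Gaussian vector of $\mathbb B$.

**Lemma 5.2.** *Let $a_1,\dots,a_n$ be independent centered random linear maps from $\mathbb B^*$ to a Euclidean space $E$. For $p\ge2$,*
$$\Big\|\sup_{t\in\mathcal D}\Big|\sum_ia_i(t)\Big|\Big\|_{L^p}\le\kappa\sqrt{k(\mathbb B)+p}\;\Big\|\sup_{t\in\mathcal D}\Big(\sum_i|a_i(t)|^2\Big)^{1/2}\Big\|_{L^p}.$$

*Proof.* At the cost of a factor $2$, we insert independent signs and condition on the $a_i$. Write $a(t)=(a_i(t))_i\in E^n$ and $s=\sup_{t\in\mathcal D}|a(t)|$. For $x\in T=a(\mathcal D)$, put $Z_x=|\sum\varepsilon_ix_i|$. The inequalities of Khintchine and Minkowski give, for $q\ge2$,
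$$\|Z_x-Z_y\|_{L^q}\le\Big\|\,\Big|\sum\varepsilon_i(x_i-y_i)\Big|\,\Big\|_{L^q}\le\sqrt q\,|x-y|.$$
If $g$ is standard Gaussian in $E^n$, then $a^*g$ is a Gaussian vector of $\mathbb B$ with $\sigma(a^*g)=s$. Hence
$$\mathbb E\sup_{x\in T}\langle g,x\rangle=\mathbb E\|a^*g\|\le\kappa\sqrt{k(\mathbb B)}\,s$$
by Theorem 2.1. Theorem 2.2 ends the proof. □

*Proof of Theorem 5.1.* We use a standard decoupling device (see [4] for this subject). Colour the indices independently and uniformly with $r$ colours, and let $J_1,\dots,J_r$ be the colour classes. Let $U_J$ be the sum of the $h_I$ over the sets $I$ that meet every class. Each $I$ is kept with probability $r!/r^r\ge e^{-r}$, and $U=(r^r/r!)\,\mathbb E_JU_J$. It is thus enough to bound $U_J$ for a fixed colouring.

Index the terms of $U_J$ by $(i_1,\dots,i_r)\in J_1\times\dots\times J_r$. For $0\le l\le r$, set
$$W_l=\sup_{t\in\mathcal D}\sum_{i_1,\dots,i_l}\Big(\sum_{i_{l+1},\dots,i_r}\langle t,h_{i_1,\dots,i_r}\rangle\Big)^2 .$$
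Then $W_0=\|U_J\|^2$ and $W_r\le W$.

Fix $l\ge1$ and condition on the variables outside $J_l$. For $i_l\in J_l$, consider the linear map
$$a_{i_l}(t)=\Big(\sum_{i_{l+1},\dots,i_r}\langle t,h_{i_1,\dots,i_r}\rangle\Big)_{i_1,\dots,i_{l-1}} .$$
These maps are conditionally independent and centered. Lemma 5.2 gives
$$\|W_{l-1}^{1/2}\|_{L^p}\le\kappa\sqrt{k(\mathbb B)+p}\;\|W_l^{1/2}\|_{L^p},$$
and the $r$ inequalities together prove the theorem. □

For fixed $r$, the power of $k(\mathbb B)$ cannot be lowered. In $\ell^\infty(\{-1,1\}^n)$, whose Dvoretzky dimension has order $n$, take $h_I=(\prod_{i\in I}\varepsilon_i\delta_i)_{\delta}$. Then $\|U\|^2/W=\binom nr$.

For $F=\sum_Ix_I\prod_{i\in I}\varepsilon_i$, define the noise operator by $T_\rho F=\sum_I\rho^{|I|}x_I\prod_{i\in I}\varepsilon_i$. In Bonami's scalar inequality from $L^2$ to $L^p$, the admissible $\rho$ has order $p^{-1/2}$. With a weak moment on the right-hand side, the norm simply adds its Dvoretzky dimension to $p$.

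**Corollary 5.3.** *Let $\mathbb B$ be finite-dimensional and let $p\ge2$. The largest $\rho\in[0,1]$ such that*
$$\big(\mathbb E\|T_\rho F\|^p\big)^{1/p}\le2\,\sigma(F)$$
*for all $n$ and all $F:\{-1,1\}^n\to\mathbb B$ is, up to universal factors, $(k(\mathbb B)+p)^{-1/2}$.*

*Proof.* Each homogeneous part $F_r$ satisfies $\sigma(F_r)\le\sigma(F)$. Theorem 5.1 and a geometric series give the lower bound on $\rho$. Conversely, the choice $F=u\varepsilon$, with $u$ as in the proof of Proposition 3.1, gives $\rho\sqrt{k(\mathbb B)}\le4$. Long scalar sums of signs give $\rho\|g_1\|_{L^p}\le2$. □

### 5.2. Bodies that project onto the matrix ball

Large Euclidean sections need not lift through a projection. By Kashin's theorem (see [15], Chapter 6), there is a linear map $P:\mathbb R^{2n}\to\mathbb R^n$, with $\|P\|_{\rm op}^2\le\kappa/n$, under which the image of $[-1,1]^{2n}$ contains the Euclidean unit ball. So a body with logarithmic Dvoretzky dimension can project onto an isomorphic Euclidean ball.

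The unit ball $\mathcal O_n$ of the operator norm on $n\times n$ matrices behaves differently. Fawzi [6] proved a related bound on the number of facets of polyhedral lifts, using scalar hypercontractivity. Theorem 5.1 allows arbitrary symmetric bodies.

**Corollary 5.4.** *Let $\mathbb B$ be finite-dimensional with unit ball $K$, and let $Q$ be a linear map such that $\mathcal O_n\subset Q(K)\subset R\,\mathcal O_n$. Then $k(\mathbb B)\ge c\sqrt n/R$. Moreover, there is such a space with $R=1$ and $k(\mathbb B)\le\kappa\sqrt{n\ln2n}$.*

*Proof.* For each sign matrix $\delta$, choose $F(\delta)\in\mathbb B$ with $QF(\delta)=\delta$ and $\|F(\delta)\|\le\|\delta\|_{\rm op}$. With $\delta$ uniform, put $x_{ij}=\mathbb E[\delta_{ij}F(\delta)]$. Then $Qx_{ij}=e_ie_j^\top$. Bessel's inequality gives, for $t\in\mathcal D$,
$$\sum_{i,j}\langle t,x_{ij}\rangle^2\le\mathbb E\|\delta\|_{\rm op}^2\le\kappa n .$$
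Let $U=\sum_{i,j}\varepsilon_i\varepsilon'_jx_{ij}$, with two independent families of signs. Then $n=\|QU\|_{\rm op}\le R\|U\|$. Theorem 5.1 with $r=p=2$ yields $n^2\le\kappa R^2k(\mathbb B)^2n$.

For the example, fix an integer $m\le n$ and split the coordinates of $\mathbb R^n$ into $\lceil n/m\rceil$ blocks of size at most $m$. Let $\mathcal N$ be a union of $1/2$-nets of the unit spheres of the blocks, with $\#\mathcal N\le n5^m$. Let $\mathbb B$ be the space of families $(M,(y_a,y'_a)_{a\in\mathcal N})$ such that $Ma=Py_a$ and $M^\top a=Py'_a$, with norm
$$\max\Big(\|M\|_{\rm op},\ \max_a\|y_a\|_\infty,\ \max_a\|y'_a\|_\infty\Big).$$
Its unit ball projects onto $\mathcal O_n$.

A Gaussian vector of $\mathbb B$ with $\sigma\le1$ satisfies $\mathbb E|Ma|^2\le2n\|P\|^2_{\rm op}\le\kappa$ for $a\in\mathcal N$. Passing to the spheres of the blocks and using the Cauchy–Schwarz inequality, we get $\mathbb EM^\top M\preceq\kappa(n/m)I$. The same holds for $\mathbb EMM^\top$. By Theorem 2.3 and (2.1),
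$$\Gamma(\mathbb B)\le\kappa\big((n/m)\ln2n+m\big).$$
It remains to take $m$ of order $\sqrt{n\ln2n}$. □

## 6. The case $\mathbb B=\mathbb B_1\otimes_\varepsilon\mathbb B_2$

This is the space of bilinear forms on $\mathbb B_1^*\times\mathbb B_2^*$, normed by the supremum over the product $\mathcal D_1\times\mathcal D_2$ of the dual balls. Equivalently, it is the space of operators from $\mathbb B_1^*$ to $\mathbb B_2$. A Gaussian form $G$ has $\sigma^2(G)=\sup_{\mathcal D_1\times\mathcal D_2}\mathbb E\,G(s,t)^2$.

When the covariance of $G$ is a tensor product, Chevet's inequality gives a bound that is additive in the two spaces. For general covariances, a third term appears.

**Theorem 6.1.** *Let $d\ge2$.*

*(i) If $\mathbb B_1,\mathbb B_2$ have dimension at most $d$ and Dvoretzky dimensions $k_1,k_2$, then*
$$k(\mathbb B_1\otimes_\varepsilon\mathbb B_2)\le\kappa\big(k_1+k_2+(k_1k_2\,d\ln2d)^{1/3}\big).$$

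*(ii) For $\ln d\le k\le d$, there are spaces $\mathbb B_1,\mathbb B_2$ of dimension at most $d$ and Dvoretzky dimension at most $\kappa k$ such that*
$$k(\mathbb B_1\otimes_\varepsilon\mathbb B_2)\ge c\,(k^2d)^{1/3}.$$

By Proposition 3.1, we may work with $\Gamma$ in place of the Dvoretzky dimension.

### 6.1. The upper bound

Put $\Gamma_i=\Gamma(\mathbb B_i)$. By John's theorem, we may choose coordinates in which $\mathcal D_i$ lies in the Euclidean unit ball and the identity decomposes as $\sum_j c_jw_jw_j^\top$, with $w_j\in\mathcal D_i$, $c_j\ge0$ and $\sum_jc_j\le d$.

Let $G$ be a Gaussian form with $\sigma(G)\le1$, viewed as a matrix. For $s\in\mathcal D_1$, the decomposition attached to $\mathcal D_2$ gives
$$\mathbb E|G^\top s|^2=\sum_jc_j\,\mathbb E\,G(s,w_j)^2\le d .$$
Symmetrically, $\mathbb E|Gt|^2\le d$ for $t\in\mathcal D_2$. Define
$$Q_1=I+\mathbb EGG^\top/d,\qquad Q_2=I+\mathbb EG^\top G/d .$$

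A Gaussian vector of $\mathbb B_i$ with covariance $Q_i$ has $\sigma^2\le2$, so its mean norm is at most $\sqrt{2\Gamma_i}$. Fix $m>0$. By Sudakov's inequality, $\mathcal D_i$ has a net $\mathcal N_i\subset\mathcal D_i$ with at most $e^m$ points and radius $\kappa\sqrt{\Gamma_i/m}$ for the norm $|Q_i^{1/2}\cdot|$.

Set $H=Q_1^{-1/2}GQ_2^{-1/2}$. Since $Q_2\succeq I$,
$$\mathbb EHH^\top\preceq Q_1^{-1/2}(\mathbb EGG^\top)Q_1^{-1/2}\preceq dI,$$
and likewise $\mathbb EH^\top H\preceq dI$. Theorem 2.3 gives $\mathbb E\|H\|_{\rm op}\le\sqrt{2d\ln2d}$.

Given $(s,t)\in\mathcal D_1\times\mathcal D_2$, choose nearest net points $s_0,t_0$ and write
$$G(s,t)=G(s_0,t)+G(s,t_0)-G(s_0,t_0)+G(s-s_0,t-t_0).$$
For fixed $s_0$, the form $G(s_0,\cdot)$ is a Gaussian vector of $\mathbb B_2$ with $\sigma\le1$, and similarly for $G(\cdot,t_0)$. So (2.1) controls the first three terms. The last one is at most $\kappa\|H\|_{\rm op}\sqrt{\Gamma_1\Gamma_2}/m$. Altogether,
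$$\mathbb E\|G\|\le\kappa\Big(\sqrt{\Gamma_1}+\sqrt{\Gamma_2}+\sqrt m+\frac{\sqrt{\Gamma_1\Gamma_2\,d\ln2d}}m\Big).$$
The choice $m=(\Gamma_1\Gamma_2\,d\ln2d)^{1/3}$ proves (i). □

### 6.2. The lower bound

Adjusting the constants, we may assume that $d$ is a large power of $2$. Let $m$ be the power of $2$ such that $m^3\le k^2d<8m^3$. Then $\log_2d\le m\le d$ and $k\le2m$. Split $\{1,\dots,d\}$ into blocks $I_1,\dots,I_m$ of size $d/m$. Let $(f_l)_{l\le d}$ be the Walsh orthonormal basis, whose entries are $\pm d^{-1/2}$.

For $w\in\{-1,1\}^m$, draw independent uniform vectors $z_w\in\{-1,1\}^d$. Obtain $z'_w$ from $z_w$ by multiplying the block $I_a$ by $w_a$, for each $a$. The family $(z'_w)$ is also independent and uniform. With $\lambda=\sqrt{k/(dm)}$, define the norms of $\mathbb B_1$ and $\mathbb B_2$ by
$$\max\Big(\|x\|_\infty,\ \lambda\max_w|\langle z_w,x\rangle|\Big)\quad\text{and}\quad\max\Big(\max_l|\langle f_l,x\rangle|,\ \lambda\max_w|\langle z'_w,x\rangle|\Big).$$

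In either space, $\sigma(G)\le1$ implies $\mathbb E|G|^2\le d$. Label the vectors $w$ by the integers $j\in[2^m,2^{m+1})$, for which $\ln j\le m$. Apply Lemma 4.3(a) to each of the two families, completed by independent vectors. With probability tending to $1$, every such $G$ satisfies
$$\mathbb E\|G\|\le6\sqrt k+\sqrt{2\ln(2d+2d^3)}.$$
Hence $\Gamma(\mathbb B_1)$ and $\Gamma(\mathbb B_2)$ are at most $\kappa k$.

Now consider the Gaussian form
$$G(s,t)=\sqrt d\,\sum_{a=1}^mg_a\sum_{i\in I_a}s_it_i .$$
By convexity, it suffices to bound its variance on pairs of functionals that define the two norms.

1. At $(e_i,f_l)$, the variance is $1$.
2. At $(e_i,\lambda z'_w)$, it is $d\lambda^2=k/m\le2$.
3. At $(\lambda z_w,\lambda z'_{w'})$, it is at most $dm(\lambda^2d/m)^2=dk^2/m^3\le8$.
4. At $(\lambda z_w,f_l)$, it is $(k/m^2)\sum_a\xi_a^2$, where the $\xi_a$ are independent normalized sums of signs. By (2.3), $\mathbb P(\sum_a\xi_a^2>16m)\le2^{m/2}e^{-4m}$. There are at most $4^m$ such pairs, so with probability tending to $1$ all these variances are at most $32$.

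Fix a realization with all these properties, so that $\sigma^2(G)\le32$. Choosing $w_a$ to be the sign of $g_a$, we find
$$\|G\|\ge G(\lambda z_w,\lambda z'_w)=\frac{k\sqrt d}{m^2}\sum_a|g_a|\ge\frac1{\sqrt m}\sum_a|g_a| .$$
Therefore $\Gamma(\mathbb B_1\otimes_\varepsilon\mathbb B_2)\ge m/(16\pi)$, which proves (ii). □

## 7. Perspective

Two logarithmic gaps come from Theorem 2.3: the factor $(\ln 2d)^{1/3}$ in Theorem 6.1 and the factor $\sqrt{\ln 2n}$ in Corollary 5.4. We do not know whether they can be removed. We also do not know whether $(\kappa k)^r$ can be replaced by $(\kappa k/r)^r$ in (1.3) for $r\le k=k(\mathbb B)$, as the example of the cube suggests.

The spaces of Section 4 are random, and no symmetry is built into them. It would be interesting to find explicit examples, and to know whether (1.2) can hold for an unconditional norm of logarithmic Dvoretzky dimension.

## Appendix

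The proof of Lemma 4.5 uses two results of real algebraic geometry.

*Sign patterns* (Warren's theorem, in the form of [17]). A family of $s$ real polynomials of degree at most $D$ in $\ell$ variables takes at most $(\kappa sD)^\ell$ sign patterns in $\{-,0,+\}^s$.

*Quantifier elimination* [18]. Consider a subset of $\mathbb R^\ell\times\mathbb R^q$ defined by $s$ equations of degree at most $2$. Membership in its projection onto $\mathbb R^\ell$ is determined by the signs of at most $(2s)^{\kappa q\ell}$ polynomials of degree at most $(2s)^{\kappa q}$.

*Proof of Lemma 4.5.* In the definition of a shadow, only the span of the $M'_l$ matters, so we may use $N^2$ of them. A shadow is then described by at most $3N^4$ real parameters. A fixed point $x$ belongs to it if and only if the quadratic system
$$M_0+\sum_ix_iM_i+\sum_ly_lM'_l=ZZ^\top$$
has a solution $(y,Z)\in\mathbb R^{2N^2}$.

Eliminate $(y,Z)$ for each of the $2^d$ points $x$ of the discrete cube. The trace is then determined by the signs of at most $2^{N^\kappa}$ polynomials in the parameters, each of degree at most $2^{N^\kappa}$. The bound on sign patterns gives the first assertion.

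For the second, the trace of $\{x:\|Tx\|_A\le1\}$ is determined by the signs of at most $2^{\kappa d}$ affine functions of the $d^2$ entries of $T$. The same bound gives at most $e^{\kappa d^3}$ traces. □

## References

[1] Adamczak, R., Latała, R. and Meller, R. (2020). Hanson–Wright inequality in Banach spaces. *Ann. Inst. Henri Poincaré Probab. Stat.* **56** 2356–2376.

[2] Barvinok, A. (2014). Thrifty approximations of convex bodies by polytopes. *Int. Math. Res. Not.* **2014**(16) 4341–4356.

[3] Briët, J., Dadush, D. and Pokutta, S. (2015). On the existence of 0/1 polytopes with high semidefinite extension complexity. *Math. Program.* **153** 179–199.

[4] de la Peña, V. H. and Giné, E. (1999). *Decoupling: From Dependence to Independence.* Springer, New York.

[5] Dümbgen, L., van de Geer, S. A., Veraar, M. C. and Wellner, J. A. (2010). Nemirovski's inequalities revisited. *Am. Math. Mon.* **117**(2) 138–160.

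[6] Fawzi, H. (2021). On polyhedral approximations of the positive semidefinite cone. *Math. Oper. Res.* **46** 1479–1489.

[7] Figiel, T. and Johnson, W. B. (1980). Large subspaces of $\ell_\infty^n$ and estimates of the Gordon–Lewis constant. *Israel J. Math.* **37** 92–112.

[8] Figiel, T., Lindenstrauss, J. and Milman, V. D. (1977). The dimension of almost spherical sections of convex bodies. *Acta Math.* **139** 53–94.

[9] Gluskin, E. D. (1981). Diameter of the Minkowski compactum is approximately equal to $n$. *Funct. Anal. Appl.* **15** 57–58.

[10] Krahmer, F., Mendelson, S. and Rauhut, H. (2014). Suprema of chaos processes and the restricted isometry property. *Comm. Pure Appl. Math.* **67** 1877–1904.

[11] Ledoux, M. and Talagrand, M. (1991). *Probability in Banach Spaces.* Springer, Berlin.

[12] Linde, W. and Pietsch, A. (1974). Mappings of Gaussian cylindrical measures in Banach spaces. *Theory Probab. Appl.* **19** 445–460.

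[13] Litvak, A. E., Rudelson, M. and Tomczak-Jaegermann, N. (2014). On approximation by projections of polytopes with few facets. *Israel J. Math.* **203** 141–160.

[14] Massart, P. and Rossignol, R. (2013). Around Nemirovski's inequality. In *From Probability to Statistics and Back: High-Dimensional Models and Processes. IMS Collections* **9** 254–265.

[15] Pisier, G. (1989). *The Volume of Convex Bodies and Banach Space Geometry.* Cambridge University Press, Cambridge.

[16] Pisier, G. (2015). On the metric entropy of the Banach–Mazur compactum. *Mathematika* **61** 179–198.

[17] Pollack, R. and Roy, M.-F. (1993). On the number of cells defined by a set of polynomials. *C. R. Acad. Sci. Paris Sér. I Math.* **316** 573–577.

[18] Renegar, J. (1992). On the computational complexity and geometry of the first-order theory of the reals, I–III. *J. Symbolic Comput.* **13** 255–352.

[19] Rothvoß, T. (2013). Some 0/1 polytopes need exponential size extended formulations. *Math. Program.* **142** 255–268.

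[20] Schechtman, G. and Schmuckenschläger, M. (1995). A concentration inequality for harmonic measures on the sphere. In *Geometric Aspects of Functional Analysis. Oper. Theory Adv. Appl.* **77** 255–273. Birkhäuser, Basel.

[21] Tropp, J. A. (2015). An introduction to matrix concentration inequalities. *Found. Trends Mach. Learn.* **8** 1–230.

[22] Vershynin, R. (2018). *High-Dimensional Probability.* Cambridge University Press, Cambridge.
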